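\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{\mathsf{Var}}

\begin{document}

\title{Free Energy Universality in Tensor Estimation\\ without Generic Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zou and Reeves proved that the free energy of a possibly mismatched tensor estimation problem is close to that of a Gaussian model. We give short, self-contained proofs of their comparison theorem, their remainder bound, and their universality theorem for binary hypergraphs, each with the original rate. The proofs use no interpolation, integration by parts, or generic chaining.

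The comparison theorem follows from a second-order expansion of the effect of one observation. For hypergraphs, that effect is the logarithm of an affine function, and no remainder process arises. We also show, by convexity, that the fluctuating part of a general remainder need only be controlled at each fixed parameter. Universality therefore requires no chaining of any kind.
\end{abstract}

\section{Introduction}

Exact formulas for the free energy of a high-dimensional inference problem are usually derived for Gaussian noise. \emph{Universality} theorems transfer these formulas to other observation models, including discrete ones.

Zou and Reeves~\cite{zr} proved such a theorem for tensors of arbitrary order, allowing both mismatch and dimension-dependent channels. They write the log-likelihood as a Gaussian log-likelihood, evaluated at a statistic of the data, plus a remainder. The first part is treated by replacing observations one at a time. Each replacement uses an interpolation, Gaussian integration by parts, and the approximate integration by parts of Carmona and Hu~\cite{ch}. The supremum of the remainder is bounded by Talagrand's generic chaining theorem for two metrics~\cite{talagrand}.

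\subsection{Overview of Contributions}

We reprove the three theorems of~\cite{zr}, keeping their numbering, from Taylor's theorem and elementary inequalities.

The main result (Theorem~\ref{thm:main}) rests on one formula for the expected change in the log-partition function when an observation is added. The formula takes the same value in both models, which removes the interpolation and both integrations by parts. The hypergraph result (Theorem~\ref{thm:graph}) follows by comparing the same formula with $\log(1+z)=z-z^2/2+O(|z|^3)$. It no longer depends on any remainder estimate.

The remainder bound (Theorem~\ref{thm:sup}) is proved by repeatedly halving the parameter cube. This is classical chaining in one metric, and it gives the full strength of the two-metric bound. Finally, Theorem~\ref{thm:pointwise} shows that even this step can be omitted: convexity yields the universality statement obtained from Theorems~\ref{thm:main} and~\ref{thm:sup} together, under weaker hypotheses.

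\subsection{Related work}

Replacement followed by Taylor expansion is Lindeberg's method~\cite{lindeberg}. It was extended to general smooth functions and spin glass free energies by Chatterjee~\cite{chatterjee05,chatterjee06}, and applied to inference in~\cite{km,dam,kxz}. Our proof of Theorem~\ref{thm:main} is an instance of this method, for which we claim no novelty. As in~\cite{kxz,gkkz,zr}, it discards a uniformly small remainder by the Lipschitz property of the log-partition function. The matrix results in~\cite{kxz,gkkz} bound that remainder through an operator norm.

The closest subsequent work is a second paper of Zou and Reeves~\cite{zr2}. It compares entire likelihood processes, and so already recovers hypergraph universality without bounding the supremum of the summed remainder. Its comparison theorem is proved by interpolation in a Banach space of continuous functions, with Fr\'echet derivatives and exact and approximate integration by parts in that space. Our proof of Theorem~\ref{thm:graph} also keeps each likelihood term intact, but needs only one-variable calculus.

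Expanding the logarithm of the Gibbs average of a single edge factor is a familiar device for diluted spin glasses; see~\cite{gt,sen} for comparisons with Gaussian models at large degree. The proof of Theorem~\ref{thm:sup} combines Bernstein's moment calculation with the chaining of Kolmogorov and Dudley; see~\cite[Chs.~2 and~13]{blm}. It is also standard to remove a small \emph{independent} perturbation of a Hamiltonian by Jensen's inequality~\cite[Ch.~3]{panchenko}. In Theorem~\ref{thm:pointwise} the perturbation depends on the same data as the Hamiltonian, and H\"older's inequality takes the place of independence.

\section{Problem Formulation}

\subsection{Tensor Estimation with Mismatched Model}

The setting is that of~\cite{zr}. Fix the order $p$, and put $s=n^{p-1}$ and $\Theta_n=[-1,1]^n$. The signal associated with $\theta\in\Theta_n$ has the $n^p=ns$ entries
\[
\eta_\alpha(\theta)=s^{-1/2}\,\theta_{\alpha_1}\cdots\theta_{\alpha_p},\qquad \alpha\in[n]^p,
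\]
all of which lie in $I=[-s^{-1/2},s^{-1/2}]$. Let $T_n=\eta(\Theta_n)$. We use $t,u$ for tensors in $T_n$ and $\tau$ for a scalar in $I$.

\smallskip
\noindent\textbf{Data Distribution:} Given $\theta$, one observes independent variables $X_\alpha\sim p_n(\cdot\mid\eta_\alpha(\theta))$ in a sample space $\cX$.

\smallskip
\noindent\textbf{Statistical Model:} The statistician chooses a prior $\pi_n$ on $\Theta_n$ and a log-likelihood $f_n(\tau,x)$ for each observation, which need not agree with $p_n$. For $H\colon T_n\to\bbR$, let
\[
\Phi(H)\coloneqq\log\int e^{H(\eta(\vartheta))}\,\pi_n(\dd\vartheta).
\]
The free energy is
\[
F_n(\theta)\coloneqq\frac1n\E_\theta\Phi(L),\qquad L(t)\coloneqq\sum_\alpha f_n(t_\alpha,X_\alpha).
\]

\subsection{Gaussian Comparison}

Fix $a_*,a\in\bbR$ and $\sigma_*,\sigma>0$.

\smallskip
\noindent\textbf{Comparison Data Distribution:} One observes independent $Y_\alpha\sim\normal(\mu_\alpha,\sigma_*^2)$, where $\mu_\alpha\coloneqq a_*\eta_\alpha(\theta)$.

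\smallskip
\noindent\textbf{Comparison Statistical Model:} The prior is unchanged, and $f_n$ is replaced by
\[
g(\tau,y)\coloneqq\frac{a\tau y-\frac12a^2\tau^2}{\sigma^2}.
\]
This gives the free energy
\[
F_n^G(\theta)\coloneqq\frac1n\E_\theta\Phi(L^G),\qquad L^G(t)\coloneqq\sum_\alpha g(t_\alpha,Y_\alpha).
\]

\smallskip
\noindent\textbf{Conventions:} We abbreviate $\E_\theta$ to $\E$. The symbols $\lesssim$ and $O(\cdot)$ refer to $n\to\infty$. Their constants may depend on $(a_*,\sigma_*,a,\sigma)$ and on the constants in the hypotheses, but not on $n$, $\theta$, $\alpha$, or $\pi_n$. The norm $\|\cdot\|_\infty$ of a function is taken over its domain, $I$ or $T_n$, and norms of tensors are entrywise. Processes are assumed jointly measurable, with measurable suprema wherever these appear.

\section{Main Results}

Given a statistic $S_n\colon\cX\to\bbR$, define the remainder and its sum over the observations by
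\begin{align*}
R_n(\tau,x)&\coloneqq f_n(\tau,x)-g(\tau,S_n(x)),\\
\cR(t)&\coloneqq\sum_\alpha R_n(t_\alpha,X_\alpha).
\end{align*}

\begin{assumption}\label{ass:main}
The statistics $S_n$ and a sequence $\delta_n\to0$ satisfy two conditions, uniformly in $\theta\in\Theta_n$.
\begin{enumerate}[label=1.\arabic*,leftmargin=*]
\item\label{ass:rem} \textbf{Remainder.} $\E\|\cR\|_\infty\lesssim n\delta_n$.
\item\label{ass:mom} \textbf{Moments.} For every $\alpha$, the variable $W=S_n(X_\alpha)$ obeys
\begin{equation}\label{eq:moments}
\begin{aligned}
|\E W-\mu_\alpha|&\lesssim\delta_n/\sqrt s,\\
|\var(W)-\sigma_*^2|&\lesssim\delta_n,\\
\E|W-\E W|^3&\lesssim\sqrt s\,\delta_n.
\end{aligned}
\end{equation}
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{zr}}]\label{thm:main}
Assumption~\ref{ass:main} implies
\[
\sup_{\theta\in\Theta_n}|F_n(\theta)-F_n^G(\theta)|\lesssim\delta_n.
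\]
\end{theorem}

\subsection{Controlling the Remainder with One Metric}

For each $\theta$, suppose that
\[
R_n(t_\alpha,X_\alpha)=\bar R_\alpha(t)+Z_\alpha(t),\qquad \E Z_\alpha(t)=0,
\]
where both processes are determined by $X_\alpha$. Write $\bar R=\sum_\alpha\bar R_\alpha$ and $Z=\sum_\alpha Z_\alpha$. Given $c_n,v_n>0$, set
\[
\rho_1(t,u)=\frac{c_n}{\sqrt s}\|t-u\|_\infty,\quad
\rho_2(t,u)=\sqrt{\frac{v_n}{s}}\,\|t-u\|_2.
\]

\begin{assumption}\label{ass:bern}
The sequences $(c_n,v_n,\delta_n)$ satisfy three conditions, uniformly in $\theta\in\Theta_n$.
\begin{enumerate}[label=2.\arabic*,leftmargin=*]
\item\label{ass:center} \textbf{Centering.} $\E\|\bar R\|_\infty\lesssim n\delta_n$.
\item\label{ass:reg} \textbf{Regularity.} $Z$ is almost surely continuous, and $\E|Z(t_0)|\lesssim n\delta_n$ for some $t_0\in T_n$.
\item\label{ass:inc} \textbf{Increments.} For $t,u\in T_n$ and every integer $q\ge2$,
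\[
\sum_\alpha\E|Z_\alpha(t)-Z_\alpha(u)|^q\le\frac{q!}{2}\rho_2(t,u)^2\rho_1(t,u)^{q-2}.
\]
\end{enumerate}
\end{assumption}

In~\cite{zr}, the centering condition is printed with $|\sup_t\bar R(t)|$. We read it as $\sup_t|\bar R(t)|$, which is the quantity bounded in the application there. This reading is necessary: otherwise $R_n(\tau,x)=-\tau^2$ and $Z=0$ would be allowed with arbitrarily small $(c_n,v_n,\delta_n)$, although $\|\cR\|_\infty=n$.

\begin{theorem}[{\cite[Theorem~2]{zr}}]\label{thm:sup}
Assumption~\ref{ass:bern} implies
\[
\sup_{\theta\in\Theta_n}\E\|\cR\|_\infty\lesssim p\,c_n n^{2-p}+p\sqrt{v_n}\,n^{\frac{3-p}{2}}+n\delta_n.
\]
\end{theorem}

It is argued in~\cite{zr} that chaining in a single metric loses a factor $n^{p/2}$ in the first term. That loss arises when the metric is $\ell_2$. Our proof uses $\ell_\infty$ and does not incur it.

\subsection{Application to Binary Hypergraph Model}

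Fix $\lambda_*,\lambda>0$, and let $d_n\in(0,s)$ be the degree parameter. The observations are Bernoulli variables with
\[
\E X_\alpha=\frac{d_n}{s}+\sqrt{\frac{d_n}{s}\Big(1-\frac{d_n}{s}\Big)}\sqrt{\lambda_*}\,\eta_\alpha(\theta).
\]
With $b=\sqrt{s/d_n-1}$, the postulated log-likelihood is
\[
f_n(\tau,x)=x\log(1+b\sqrt\lambda\,\tau)+(1-x)\log\Big(1-\frac{\sqrt\lambda\,\tau}{b}\Big).
\]

\begin{theorem}[{\cite[Theorem~3]{zr}}]\label{thm:graph}
Take $a_*=\sqrt{\lambda_*}$, $a=\sqrt\lambda$, and $\sigma_*=\sigma=1$. If $d_n\to\infty$ and $s-d_n\to\infty$, then
\[
\sup_{\theta\in\Theta_n}|F_n(\theta)-F_n^G(\theta)|\lesssim\frac1{\sqrt{d_n}}+\frac1{\sqrt{s-d_n}}.
\]
\end{theorem}

\subsection{Universality from Pointwise Bounds}

Together, Theorems~\ref{thm:main} and~\ref{thm:sup} give universality under Assumptions~\ref{ass:mom} and~\ref{ass:bern} whenever
\begin{equation}\label{eq:scales}
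c_n\lesssim s\delta_n,\qquad v_n\lesssim s\delta_n^2.
\end{equation}
The next result reaches this conclusion without Theorem~\ref{thm:sup}.

\begin{theorem}\label{thm:pointwise}
In Theorem~\ref{thm:main}, Assumption~\ref{ass:rem} can be replaced by the following condition. There is a constant $K>0$ such that, uniformly in $\theta$ and for both signs, $\cR=A+B$ with
\begin{equation}\label{eq:pointwise}
\E\|A\|_\infty\lesssim n\delta_n,\quad
\sup_{t\in T_n}\log\E e^{\pm B(t)/(K\delta_n)}\lesssim n.
\end{equation}
This condition follows from Assumption~\ref{ass:bern} and~\eqref{eq:scales}, even if continuity is dropped and Assumption~\ref{ass:inc} is required only for $u=t_0$.
\end{theorem}

Assumption~\ref{ass:rem} is the case $B=0$. In the condition on $B$ the supremum is outside the expectation, so the geometry of $T_n$ plays no role.

\section{Proof of Main Results}

Throughout, $\theta$ is fixed and $\delta=\delta_n$.

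\subsection{Proof of Theorem~\ref{thm:main}}

For a probability measure $\nu$ on $I$, let $\avg{\cdot}$ and $\var_\nu$ denote the mean and variance over $\tau\sim\nu$. The first lemma is Lindeberg's reduction to a single observation.

\begin{lemma}\label{lem:swap}
Let $\{U_\alpha\}$ and $\{V_\alpha\}$ each be a family of independent random functions on $I$ with integrable sup norms. Put $H_U(t)=\sum_\alpha U_\alpha(t_\alpha)$, and define $H_V$ likewise. Then
\begin{multline*}
|\E\Phi(H_U)-\E\Phi(H_V)|\\
\le\sum_\alpha\sup_\nu\big|\E\log\avg{e^{U_\alpha}}-\E\log\avg{e^{V_\alpha}}\big|,
\end{multline*}
where $\nu$ ranges over deterministic probability measures on $I$.
\end{lemma}

\begin{proof}
Take the two families independent of each other, and change $U_\alpha$ to $V_\alpha$ one index at a time. At step $\alpha$, let $H_0$ be the sum of the other terms. Let $\nu$ be the law of $\eta_\alpha(\vartheta)$ under the probability measure proportional to $e^{H_0(\eta(\vartheta))}\pi_n(\dd\vartheta)$. The step changes $\Phi$ by exactly $\log\avg{e^{V_\alpha}}-\log\avg{e^{U_\alpha}}$. Since the other terms are independent of $(U_\alpha,V_\alpha)$, conditioning on them and summing over $\alpha$ gives the bound.
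\end{proof}

The second lemma computes the effect of that observation.

\begin{lemma}\label{lem:one}
Suppose that $s^{-1/2}\lesssim\delta\lesssim1$ and that a random variable $W$ satisfies~\eqref{eq:moments}. Then, uniformly in $\nu$,
\begin{multline}\label{eq:one}
\E\log\avg{e^{g(\tau,W)}}\\
=\avg{g(\tau,\mu_\alpha)}+\frac{a^2\sigma_*^2}{2\sigma^4}\var_\nu(\tau)+O(\delta/s).
\end{multline}
\end{lemma}

\begin{proof}
For bounded $U$, the third derivative of $r\mapsto\log\avg{e^{rU}}$ is the third central moment of $U$ under a tilt of $\nu$, so its absolute value is at most $8\|U\|_\infty^3$. Taylor's theorem on $[0,1]$ gives
\begin{equation}\label{eq:taylor}
\log\avg{e^U}=\avg U+\tfrac12\var_\nu(U)+O(\|U\|_\infty^3).
\end{equation}
Apply this to
\[
U(\tau)=g(\tau,W)=h(\tau)+\frac{a\tau}{\sigma^2}(W-\E W),
\]
where $h(\tau)=g(\tau,\E W)=O(1/s)$. By~\eqref{eq:moments} and $|\tau|\le s^{-1/2}$,
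\begin{align*}
\E\avg U&=\avg h=\avg{g(\tau,\mu_\alpha)}+O(\delta/s),\\
\E\var_\nu(U)&=\frac{a^2}{\sigma^4}\var(W)\var_\nu(\tau)+\var_\nu(h)\\
&=\frac{a^2\sigma_*^2}{\sigma^4}\var_\nu(\tau)+O(\delta/s+s^{-2}),\\
\E\|U\|_\infty^3&\lesssim\delta/s+s^{-3}.
\end{align*}
The cross term in the variance vanishes because $W-\E W$ has mean zero. Since $s^{-3}\le s^{-2}\lesssim\delta/s$, taking expectations in~\eqref{eq:taylor} proves the lemma.
\end{proof}

By~\eqref{eq:moments} and $\var(W)\le(\E|W-\E W|^3)^{2/3}$, we have $\sigma_*^2\lesssim(\sqrt s\,\delta)^{2/3}+\delta$. As $\delta\to0$, this forces $\sqrt s\,\delta\gtrsim1$. Hence $W=Y_\alpha$ also satisfies~\eqref{eq:moments}, and~\eqref{eq:one} holds for both $S_n(X_\alpha)$ and $Y_\alpha$ with the same main terms. Define
\begin{equation}\label{eq:H}
H(t)\coloneqq\sum_\alpha g(t_\alpha,S_n(X_\alpha)).
\end{equation}
There are $ns$ indices, so Lemma~\ref{lem:swap} gives
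\[
|\E\Phi(H)-\E\Phi(L^G)|\lesssim ns\cdot\delta/s=n\delta.
\]
Finally, $L=H+\cR$, and therefore $|\Phi(L)-\Phi(H)|\le\|\cR\|_\infty$. Assumption~\ref{ass:rem} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sup}}

\subsubsection{One increment}
Let $\kappa=2c_n/s+\sqrt{v_n/s}$. We claim that, for $r>0$ and $\|t-u\|_\infty\le r/\sqrt s$,
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(\pm\frac{Z(t)-Z(u)}{\kappa r}\Big)\le n.
\end{equation}
Indeed, $\|t-u\|_2^2\le nr^2$, so $\rho_1\le\kappa r/2$ and $\rho_2^2\le n(\kappa r)^2$ at $(t,u)$. Factor the expectation over $\alpha$, use $\log x\le x-1$, and expand each exponential. The linear terms have mean zero. By Assumption~\ref{ass:inc}, the remaining terms have absolute sum at most
\[
\sum_{q\ge2}\frac{\rho_2^2\,\rho_1^{q-2}}{2(\kappa r)^q}\le\frac n2\sum_{q\ge2}2^{2-q}=n.
\]

\subsubsection{Halving the cube}
Halving every side $k$ times produces nested partitions of $\Theta_n$ into $2^{kn}$ cubes. For $k\ge1$, let $\vartheta^{(k)}$ be the center of the cube containing $\vartheta$. Let $\vartheta^{(0)}$ be a fixed point with $\eta(\vartheta^{(0)})=t_0$, and put $t^{(k)}=\eta(\vartheta^{(k)})$. Then $\vartheta^{(k)}$ determines $\vartheta^{(k-1)}$, and their $\ell_\infty$ distance is at most $2^{2-k}$. Changing the $p$ factors of $\eta_\alpha$ one at a time gives
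\[
\|t^{(k)}-t^{(k-1)}\|_\infty\le r_k/\sqrt s,\qquad r_k=p\,2^{2-k}.
\]
As $\vartheta$ varies, there are at most $2^{kn}$ increments $D_k=Z(t^{(k)})-Z(t^{(k-1)})$. Bound the exponential of $\max|D_k|/(\kappa r_k)$ by a sum over increments and signs. Jensen's inequality and~\eqref{eq:mgf} then give
\[
\E\max_\vartheta|D_k|\le\kappa r_k\log(2\cdot2^{kn}e^n)\le3kn\kappa r_k.
\]
By continuity, $Z(\eta(\vartheta))-Z(t_0)=\sum_{k\ge1}D_k$. Hence
\[
\E\|Z-Z(t_0)\|_\infty\le12pn\kappa\sum_{k\ge1}k2^{-k}=24pn\kappa.
\]
Now $n\kappa=2c_nn^{2-p}+\sqrt{v_n}\,n^{(3-p)/2}$, and the rest of $\cR$, namely $\bar R+Z(t_0)$, has expected sup norm $O(n\delta)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:graph}}

Let $\delta=d_n^{-1/2}+(s-d_n)^{-1/2}$, so that $\delta\ge s^{-1/2}$ and $b+b^{-1}\le\sqrt s\,\delta$. The standardized observation
\[
W=\frac{X_\alpha-d_n/s}{\sqrt{(d_n/s)(1-d_n/s)}}
\]
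has mean $\mu_\alpha$ and takes the values $b$ and $-b^{-1}$. Thus $|W|\le\sqrt s\,\delta$ and $W^2=1+(b-b^{-1})W$, which give
\[
\E W^2=1+O(\delta),\qquad\E|W|^3\lesssim\sqrt s\,\delta.
\]

The likelihood factor is exactly $e^{f_n(\tau,X_\alpha)}=1+a\tau W$. For large $n$ we have $|a\tau W|\le a\delta\le1/2$, so expanding the logarithm yields, uniformly in $\nu$,
\begin{align*}
\E\log\avg{e^{f_n(\tau,X_\alpha)}}&=\E\log(1+a\avg\tau W)\\
&=a\mu_\alpha\avg\tau-\tfrac12a^2\avg\tau^2+O(\delta/s).
\end{align*}
Since $\sigma=\sigma_*=1$, this is also the right side of~\eqref{eq:one}. By Lemma~\ref{lem:one} applied to $Y_\alpha$, it equals $\E\log\avg{e^{g(\tau,Y_\alpha)}}+O(\delta/s)$. Lemma~\ref{lem:swap}, with $U_\alpha=f_n(\cdot,X_\alpha)$ and $V_\alpha=g(\cdot,Y_\alpha)$, now gives $|\E\Phi(L)-\E\Phi(L^G)|\lesssim n\delta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pointwise}}

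Let $H$ be as in~\eqref{eq:H}. The proof of Theorem~\ref{thm:main} compared $H$ with $L^G$ using only Assumption~\ref{ass:mom}, and adding $A$ changes $\Phi$ by at most $\|A\|_\infty$. It remains to compare $H+B$ with $H$.

The right side of~\eqref{eq:one} is $O(1/s)$, so Lemma~\ref{lem:swap} with $V_\alpha=0$ gives $|\E\Phi(H)|\lesssim n$. Halving $\sigma^2$ doubles $g$, so also $|\E\Phi(2H)|\lesssim n$. Put $\eps=K\delta$, which is less than $1/2$ for large $n$. By Jensen's inequality and~\eqref{eq:pointwise},
\[
\E\Phi(\pm B/\eps)\le\log\int\E e^{\pm B(\eta(\vartheta))/\eps}\,\pi_n(\dd\vartheta)\lesssim n.
\]
The functional $\Phi$ is convex by H\"older's inequality, and
\[
H\pm B=(1-2\eps)H+\eps\,(2H)+\eps\,(\pm B/\eps)
\]
is a convex combination. Therefore
\[
\Phi(H\pm B)-\Phi(H)\le\eps\big[\Phi(2H)-2\Phi(H)+\Phi(\pm B/\eps)\big],
\]
and the right side has expectation at most $O(n\delta)$. The plus sign gives the required upper bound. The minus sign gives the lower bound, because convexity also implies
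\[
\Phi(H+B)-\Phi(H)\ge-\big[\Phi(H-B)-\Phi(H)\big].
\]

For the last assertion, take $A=\bar R+Z(t_0)$ and $B=Z-Z(t_0)$, so that $\E\|A\|_\infty\lesssim n\delta$. By~\eqref{eq:scales}, we can choose a constant $K$ with $K\delta\ge2\kappa$. Since $\|t-t_0\|_\infty\le2/\sqrt s$, the bound on $B$ is~\eqref{eq:mgf} with $u=t_0$ and $r=K\delta/\kappa$. The derivation of~\eqref{eq:mgf} used Assumption~\ref{ass:inc} only at the pair $(t,u)$, and did not use continuity.\hfill$\square$

\section{Conclusion and Future Work}

The universality results of~\cite{zr} follow from the expansion~\eqref{eq:one} for a single observation and elementary properties of the log-partition function. The rank-one structure of the signal enters only in Theorem~\ref{thm:sup}, on which none of the other proofs depends. They use only that there are $ns$ independent observations and that each signal entry is at most $s^{-1/2}$ in absolute value.

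Independence remains essential in Lemma~\ref{lem:swap}, so we do not address the question about dependent observations raised in~\cite{zr}. The convexity step allows arbitrary dependence between $H$ and $B$, and may be useful in that setting.

\end{document}
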